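# The sample complexity of gang effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimality Theory (OT) and Harmonic Grammar (HG) both have VC dimension $k-1$ for $k$ constraints, so either can be learned from linearly many data. We show that, in the worst case, the linear bound cannot be improved even if the only goal is to decide whether the data need weights at all. For large $k$, no method can use $0.24k$ random winner-loser pairs to distinguish data that a ranking explains perfectly from HG data on which every ranking fails 49% of the time. More generally, detecting gang effects that occur at rate $\varepsilon\le 0.49$ takes between $k/(9\varepsilon)$ and $3k/\varepsilon$ samples. If tableaux may have polynomially many candidates, a linear lower bound holds even when the lexicon is known, the analyst chooses which inputs to elicit, and every ranking gets 99% of the lexicon wrong. Estimating the rate of gang effects from binary tableaux to within a small $\varepsilon$ takes $\Theta(k/\varepsilon^2)$ samples, which is more than it takes to learn the grammar. The lower bounds on detection and estimation carry over to decision lists and to half-spaces on the Boolean cube.

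*Key words:* complexity, gang effects, property testing, Optimality Theory, Harmonic Grammar

## 1. Introduction

Harmonic Grammar (HG; Legendre et al., 1990) resolves conflicts among constraints by adding up weighted violations, while Optimality Theory (OT; Prince and Smolensky, 1993/2004) resolves them by strict ranking. Over a finite set of tableaux, a weighting can imitate any ranking. The converse fails because of *gang effects*, in which several violations together outweigh one that none of them could outweigh alone. Much of the empirical argument between the models concerns whether languages show such effects (see Pater, 2009).

Riggle (2009) proved that OT with $k$ constraints has Vapnik-Chervonenkis (VC) dimension $k-1$, and Bane, Riggle and Sonderegger (2010) proved the same for HG. Learning either kind of grammar from winner-loser pairs to error $\varepsilon$ therefore takes $\Theta(k/\varepsilon)$ samples (Ehrenfeucht et al., 1989; Hanneke, 2016). Bane et al. conclude that learnability does not favor either model, and they direct attention to the languages that only HG generates.

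How much data does it take to recognize such a language? The answer sought is a single bit rather than a grammar, and questions of this kind can be polynomially cheaper than learning (Blais et al., 2021). One might hope that a small corpus would reveal strict ranking long before it revealed which ranking was at work.

We show that in the worst case it does not. Call the error rate of the best ranking the *gang rate*. We construct two sets of binary tableaux, one with gang rate $0$ and one with gang rate nearly $1/2$. When the roles of the constraints are assigned at random, the two sets yield almost identically distributed samples until nearly $k/4$ data have been seen. It follows that detecting a gang rate of $\varepsilon\le0.49$ takes $\Theta(k/\varepsilon)$ samples. With larger tableaux, a linear bound also holds against an analyst who knows the lexicon and elicits its forms in any order. We further show that measuring the gang rate of binary tableaux takes $\Theta(k/\varepsilon^2)$ samples.

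The closest earlier work is in distribution-free property testing (Goldreich et al., 1998). In dimension $n$, Blais et al. (2021) proved that testing half-spaces takes $\Omega(n/\log n)$ samples, over $\mathbb R^n$ or the Boolean cube, and Chen et al. (2026) obtained the tight bound $\Theta(n/\varepsilon)$ over $\mathbb R^n$. For decision lists, the Boolean counterpart of rankings, Chen et al. (2024) proved a sample lower bound that is linear up to logarithmic factors. Our construction removes those factors. Our problem also carries a promise that theirs do not, since the data are linearly separable in both cases.

When each tableau involves two constraints, our question is whether a distribution on directed edges is acyclic. Linear sample bounds are known for the corresponding question about bipartiteness (Goldreich and Ron, 2016; Fei, 2026). For acyclicity, Czumaj et al. (2026) prove a bound of $\Omega(n^{1-\eta})$ in the different model of queries to a bounded-degree graph. We know of no earlier linear sample bound for acyclicity.

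Section 2 defines the gang rate. Section 3 constructs the two sets of tableaux. Section 4 derives the bounds on detection, elicitation and measurement. Section 5 discusses their scope and shows that the dependence on $k$ disappears if the analyst may invent tableaux. The appendix treats Boolean functions.

## 2. Background

Fix a set of $k$ constraints. A *tableau* is a finite list of candidates, each with a vector of non-negative integer violation counts, and it is *binary* if it has two candidates. Like Bane et al., we place no restriction on which tableaux may occur.

A *datum* is a tableau with one candidate marked as the winner. Subtracting the winner's violations from those of a loser gives a *difference vector* $\vec x\in\mathbb Z^k$. The constraints in $W(\vec x)=\{c:x_c>0\}$ prefer the winner, and those in $L(\vec x)=\{c:x_c<0\}$ prefer the loser. For a vector $\vec w$ of positive weights and a ranking $\mathcal R$, we say:

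$$
\begin{aligned}
&\vec w \text{ explains } \vec x &&\text{iff}\quad \vec w\cdot\vec x>0;\\
&\mathcal R \text{ explains } \vec x &&\text{iff}\quad \text{the highest-ranked member of } W(\vec x)\cup L(\vec x) \text{ is in } W(\vec x).
\end{aligned}\tag{1}
$$

A grammar explains a datum if it explains all of its difference vectors.

**Definition 1.** A *source* is a probability distribution $P$ on a finite set of data, all of which are explained by a single weighting. Its *gang rate* is

$$
g(P)=\min_{\mathcal R}\ P\{\text{data that }\mathcal R\text{ does not explain}\}.\tag{2}
$$

For a set of data $X$, we write $g(X)$ for the gang rate of the uniform distribution on $X$.

A finite set of data explained by a ranking is also explained by rapidly decreasing weights. The sources with gang rate $0$ are thus exactly the finitely supported distributions that OT can generate.

| input | candidate | $c_1$ | $c_2$ | $c_3$ | ranking required |
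|---|---|---|---|---|---|
| 1 | ☞ *a* | 0 | 1 | 0 | $c_1\gg c_2$ |
| | *b* | 2 | 0 | 0 | |
| 2 | ☞ *c* | 0 | 0 | 1 | $c_2\gg c_3$ |
| | *d* | 0 | 2 | 0 | |
| 3 | ☞ *e* | 1 | 0 | 0 | $c_3\gg c_1$ |
| | *f* | 0 | 0 | 2 | |

Figure 1: Three data with gang rate $1/3$.

In Fig. 1, equal weights select all three winners, but a ranking can select at most two. We will build our examples from tableaux of this shape.

A *trade-off of order $s$* is a tuple $(a;b_1,\dots,b_s)$ of distinct constraints. It stands for the binary datum whose winner violates each $b_j$ once and whose loser violates $a$ exactly $s+1$ times. Equal weights explain every trade-off, so every distribution on trade-offs is a source. A ranking explains a trade-off just in case it puts $a$ above every $b_j$. A random ranking does this with probability $1/(s+1)$, so the gang rate of such a source is at most $s/(s+1)$.

## 3. Indistinguishable sets of tableaux

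The *distance* between two distributions will mean their total variation distance, the largest difference between the probabilities they assign to an event. Applying the same randomized procedure to both cannot increase it.

**Definition 2.** Let $X$ be a set of trade-offs. Draw a uniformly random sequence of $m$ distinct members of $X$, and rename the $k$ constraints throughout by one uniformly random permutation. The distribution of the result is the *view* $V_m(X)$.

We need a rankable set and an unrankable set whose views are close. It is not enough that small samples contain no ranking paradox, because a ranking leaves statistical traces. Suppose, for instance, that uniformly random pairs of constraints are compared under a ranking. High constraints tend to prefer winners and low ones losers, so a constraint that appears twice is on the same side both times with probability about $2/3$. If the comparisons go in random directions, this probability is $1/2$. Repeated constraints begin to appear after about $\sqrt k$ data. The following theorem says that all such traces can be hidden at once.

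**Theorem 3.1.** *Fix an integer $s\ge1$ and $0<\gamma<1$. There is an integer $d$ such that, for all sufficiently large $k$, there are sets $X_0,X_1$ of trade-offs of order $s$ over $k$ constraints with $|X_0|=|X_1|\le dk$,*

$$
g(X_0)=0,\qquad g(X_1)\ge\frac{s}{s+1}-\gamma,
$$

*and with $V_m(X_0)$ and $V_m(X_1)$ at distance at most $\gamma$ whenever*

$$
m\le\frac{(1-\gamma)k}{2s(s+1)}.\tag{3}
$$

The set $X_0$ will be arranged in a long sequence of layers, each of which must outrank the next. We will cut out most of this sequence, close it into a ring, and split the ring in half repeatedly, changing the view very little at each step.

Several ingredients are familiar. Layered graphs appear in Bender and Ron's (2002) lower bound for acyclicity. Each splitting step uses the fact that a double cover of a forest is trivial, which also underlies lower bounds for bipartiteness (Goldreich and Ron, 2002). Short cycles are removed by the deletion method of Erdős (1959).

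Let $B$ be a set of trade-offs of order $s$ over $n$ constraints. Its *incidence graph* joins each trade-off to the constraints that occur in it. A *chain of length $\ell$* is a path $v_0,e_1,v_1,\dots,e_\ell,v_\ell$ in this graph, with distinct constraints $v_j$ and distinct trade-offs $e_j$. A *circuit of length $\ell\ge2$* is defined in the same way, except that $v_\ell=v_0$. Let $A_\ell$ and $C_\ell$ be the numbers of chains and circuits of length $\ell$ in $B$, counted as sequences.

A *pattern* $\Gamma$ is a disjoint union of directed paths and directed cycles, where a loop counts as a cycle of length 1. We call its vertices *layers*. The set $B\times\Gamma$ uses one constraint $(v,i)$ for each constraint $v$ of $B$ and each layer $i$. For each $e=(a;b_1,\dots,b_s)\in B$ and each arc $\alpha=(i\to j)$, it contains the trade-off

$$
e_\alpha=\big((a,i);\,(b_1,j),\dots,(b_s,j)\big).\tag{4}
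$$

We assume that at most $k$ constraints are used, and any others are idle.

**Lemma 3.2.** *Let $\Delta$ be a directed cycle with a chosen arc $\alpha^*$, or a directed path of $r$ arcs with first arc $\alpha^*$. Let $\Gamma$ be a pattern with $T$ arcs that contains two vertex-disjoint copies of $\Delta$. Form $\Gamma'$ by exchanging the heads of the two copies of $\alpha^*$. Then, for $m\le|B|T$, the distance between $V_m(B\times\Gamma)$ and $V_m(B\times\Gamma')$ is at most*

$$
T\Big(A_r\,p^r+\sum_{\ell\ge2}C_\ell\,p^\ell\Big),\qquad\text{where } p=\frac{2m}{|B|\,T}.\tag{5}
$$

*When $\Delta$ is a cycle, this holds for every $r\ge1$.*

*Proof.* Name each arc by its tail, so that $\Gamma$ and $\Gamma'$ have the same arc names. A uniformly random sequence $\omega$ of $m$ distinct pairs, each consisting of a member of $B$ and an arc name, then specifies a sample from either set.

Define the *shadow* of $\omega$ to be the set of all $e_\alpha\in B\times\Delta$ such that $\omega$ pairs $e$ with at least one of the two copies of $\alpha$. Call a shadow *good* if it contains no circuit and no chain of length $r$.

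*Step 1: a labeling.* For each good shadow, we find a function $\varphi$ from the constraints of $B\times\Delta$ to $\{0,1\}$ with the following property. For every $e_\alpha$ in the shadow, written as in (4),

$$
\varphi(b_t,j)\equiv\varphi(a,i)+[\alpha=\alpha^*]\pmod 2\qquad(t=1,\dots,s),\tag{6}
$$

where the bracket is 1 if its condition holds and 0 otherwise. When $\Delta$ is a path, we also require $\varphi$ to vanish on its first and last layers.

If $\Delta$ is a cycle, we use the fact that the incidence graph of the shadow is a forest. Set $\varphi=0$ at one constraint in each component and work outward. Each trade-off is reached through just one of its constraints, and (6) determines $\varphi$ on the others.

If $\Delta$ is a path, number its layers $0,\dots,r$. Set $\varphi(v,i)=1$ exactly when $i\ge1$ and the shadow connects $(v,i)$ to layer 0. This satisfies (6). It vanishes on layer $r$, because a connection between layers 0 and $r$ would contain a chain of length $r$.

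Fix one such $\varphi$ for each good shadow.

*Step 2: a renaming.* Suppose that $\omega$ has a good shadow. Write $i^0,i^1$ for the two copies of a layer of $\Delta$, and $\alpha^0,\alpha^1$ for the two copies of an arc, reading superscripts modulo 2. Let $\psi$ be the renaming that exchanges $(v,i^0)$ with $(v,i^1)$ whenever $\varphi(v,i)=1$. Obtain $\omega'$ from $\omega$ by replacing each entry $(e,\alpha^\beta)$ with $(e,\alpha^{\beta+\varphi(a,i)})$, where $a$ and $i$ are as in (4).

By (6), $\psi$ carries the trade-off that such an entry specifies in $B\times\Gamma$ to the one that its replacement specifies in $B\times\Gamma'$. An arc outside the two copies of $\Delta$ can touch them only at the end layers of a path, where $\varphi=0$. Its trade-offs are therefore fixed by $\psi$, and they are the same in both sets. Thus $\psi$ carries the entire $\Gamma$-sample specified by $\omega$ to the $\Gamma'$-sample specified by $\omega'$.

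The map $\omega\mapsto\omega'$ keeps entries distinct, preserves the shadow, and is its own inverse. It is therefore a bijection on the sequences with good shadows. Since the random renaming in Definition 2 absorbs $\psi$, the two views are identical conditional on the shadow being good.

*Step 3: the probability of a bad shadow.* Forgetting layers maps the incidence graph of $B\times\Delta$ to that of $B$. This map is injective on the neighbors of each node, because the constraints in a trade-off are distinct and each layer has at most one incoming and one outgoing arc. Two things follow. A walk that never immediately retraces an edge projects to another such walk. Also, a walk in $B$ has at most one lift with a given first node.

Project a circuit or a chain of length $r$ from a bad shadow. If the projection repeats no node, it is a chain of length $r$ in $B$. Otherwise, a shortest segment between two occurrences of the same node traces a circuit of $B$. In either case, $B$ has a circuit or a chain of length $r$, say $v_0,e_1,\dots,e_\ell,v_\ell$, such that the shadow contains a lift of $e_1,v_1,\dots,v_{\ell-1},e_\ell$.

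There are at most $T$ such lifts, and each has $\ell$ distinct trade-offs. Any $\ell$ specified pairs all occur in $\omega$ with probability at most $(m/(|B|T))^\ell$. Each trade-off of the lift can enter the shadow through either of two pairs, so the lift lies in the shadow with probability at most $p^\ell$. Summing gives (5). □

For an example, let $B$ consist of the three data in Fig. 1 and let $\Delta$ be a loop. If $\Gamma$ is a pair of loops, then $B\times\Gamma$ consists of two cycles of three ranking requirements, while $B\times\Gamma'$ is one cycle of six. Suppose that a sample contains neither copy of input 3. Exchanging the names of the two copies of $c_2$ then turns a sample from the two short cycles into a sample from the long one.

*Proof of Theorem 3.1.* All limits are taken as $k\to\infty$, with $s$ and $\gamma$ fixed. Put $r=\lceil(\ln k)^2\rceil$, let $h$ be the least power of two with $h\ge r^2$, and put

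$$
T=h+r,\qquad n=\Big\lfloor\frac{k}{T+1}\Big\rfloor,\qquad \ell_0=\big\lceil\sqrt{\ln k}\,\big\rceil,\qquad \rho=1-\frac\gamma2 .
$$

Then $T=O((\ln k)^4)$, $h/T\to1$ and $nT/k\to1$.

*Choice of $B$.* Draw a list of $dn$ independent, uniformly random trade-offs of order $s$ over $n$ constraints. Each ranking explains a random trade-off with probability $1/(s+1)$.

We use the following form of the inequality of Vapnik and Chervonenkis (1971). For a class of events of VC dimension at most $n$ and for $N\ge\max(n,2/\eta^2)$ independent samples, the probability that the frequency of some event differs from its probability by more than $\eta$ is at most $4(2eN/n)^n e^{-N\eta^2/8}$.

Rankings of $n$ constraints have VC dimension $n-1$ on binary tableaux (Riggle, 2009). Take $\eta=\gamma/2$, and fix $d$ so large that $2ed\,e^{-d\eta^2/8}<1$. With probability tending to 1, no ranking then explains more than a fraction $1/(s+1)+\gamma/2$ of the list.

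Put $\lambda=ds(s+1)$, and count chains and circuits in the list, treating its entries as distinct. A random trade-off contains two given constraints with probability $s(s+1)/(n(n-1))$. Hence

$$
\mathbb E A_\ell\le n\lambda^\ell,\qquad \mathbb E C_\ell\le\frac{n}{n-1}\lambda^\ell\le2\lambda^\ell .\tag{7}
$$

The expected number of circuits shorter than $\ell_0$ is $k^{o(1)}$, so with probability tending to 1 there are at most $\sqrt n$ of them. By (7) and Markov's inequality, with probability at least $1/2$,

$$
A_r(\rho/\lambda)^r+\sum_{\ell\ge\ell_0}C_\ell(\rho/\lambda)^\ell\ \le\ 2n\rho^r+\frac{4\rho^{\ell_0}}{1-\rho}.\tag{8}
$$

Fix a list with all three properties. Delete one entry from each circuit shorter than $\ell_0$, and call the result $B$. This also eliminates duplicates, which form circuits of length 2. We have $|B|=(1-o(1))dn$ and $g(B)\ge s/(s+1)-\gamma/2-o(1)$, and (8) still holds.

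*The two sets.* Let $\Gamma_0$ be the path $0\to1\to\dots\to T$. Let $\Gamma_1$ consist of a path of $r$ arcs together with $h$ loops. Both patterns have $T+1$ layers and $T$ arcs. Put $X_0=B\times\Gamma_0$ and $X_1=B\times\Gamma_1$, so that both sets have $|B|T\le dk$ members.

Ranking each layer above the next explains all of $X_0$. The set $X_1$ contains $h$ disjoint copies of $B$, so for large $k$,

$$
g(X_1)\ge\frac hT\,g(B)\ge\frac{s}{s+1}-\gamma .
$$

*The views.* The subpaths $0\to\dots\to r$ and $h\to\dots\to h+r$ of $\Gamma_0$ are disjoint. Exchanging the heads of their first arcs produces the path $0\to h+1\to\dots\to h+r$ and the cycle $1\to\dots\to h\to1$.

Likewise, a cycle of length $2j$ is what results from exchanging the heads of two arcs, one in each of two cycles of length $j$. As $h$ is a power of two, $h-1$ splittings turn the cycle of length $h$ into $h$ loops. So $\Gamma_0$ and $\Gamma_1$ are linked by $h\le T$ steps, each of which is covered by Lemma 3.2.

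By (3), for large $k$,

$$
\lambda p=\frac{2m\,ds(s+1)}{|B|T}\le(1-\gamma)(1+o(1))\le\rho .
$$

Since $B$ has no circuit shorter than $\ell_0$, (5), (8) and the triangle inequality bound the distance between the views by

$$
T^2\Big(2n\rho^r+\frac{4\rho^{\ell_0}}{1-\rho}\Big).
$$

This tends to 0, because $T^2=O((\ln k)^8)$, $r\ge(\ln k)^2$ and $\ell_0\ge\sqrt{\ln k}$. □

The short path in $\Gamma_1$ supplies the highest and lowest constraints that a rankable set must have. It does so while holding only a vanishing share of the data.

## 4. The sample complexity of gang effects

**Definition 3.** An *$\varepsilon$-test* is a procedure that receives $m$ independent data from an unknown source $P$. With probability at least $2/3$, it must answer "ranked" if $g(P)=0$ and "ganged" if $g(P)\ge\varepsilon$.

A test may be randomized and may use unlimited computation. It need not exhibit a ranking or a ranking paradox.

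**Theorem 4.1.** *For all sufficiently large $k$ and all $0<\varepsilon\le0.49$, the smallest sample size $m$ of an $\varepsilon$-test satisfies*

$$
\frac{k}{9\varepsilon}<m\le\frac{3k}{\varepsilon}.
$$

*The lower bound holds already for binary tableaux with violation counts at most 2. The upper bound holds for tableaux of any size.*

*Proof of lower bound.* Take $X_0,X_1$ from Theorem 3.1 with $s=1$ and $\gamma=0.01$. Their views are at distance at most $0.01$ for $m_0=\lfloor0.24k\rfloor$.

For $b\in\{0,1\}$, rename the constraints of $X_b$ at random and define a source $P_b$ as follows. With probability $\varepsilon/0.49$, it returns a uniformly random member of the renamed set. Otherwise it returns a *trivial datum* with difference vector $(1,\dots,1)$, which every grammar explains. Then $g(P_0)=0$ and $g(P_1)\ge\varepsilon$.

Suppose that $m\le k/(9\varepsilon)$. The number of non-trivial data in a sample has mean and variance at most $0.227k$. By Chebyshev's inequality, it exceeds $m_0$ with probability $O(1/k)$.

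Outside this event, the sample can be simulated from $V_{m_0}(X_b)$ without knowing $b$. Suppose a non-trivial datum is needed and $j$ distinct ones have been used. With probability $j/|X_0|$, repeat one of them chosen uniformly, and otherwise take the next entry of the view.

The two distributions of samples are thus at distance at most $0.01+O(1/k)$. An $\varepsilon$-test would require a distance of at least $1/3$. □

*Proof of upper bound.* Answer "ranked" exactly when some ranking explains the whole sample. This answer is always correct if $g(P)=0$. For the other case, we apply a standard leave-one-out argument (see Gärtner and Welzl, 2001) to the strata of Recursive Constraint Demotion (Tesar and Smolensky, 2000).

Call a function $f$ from constraints to $\{1,2,\dots,\infty\}$ a *stratification* of a list $S$ of data if

$$
f(c)\ge1+\min_{c'\in W(\vec x)}f(c')\quad\text{for every difference vector }\vec x\text{ of }S\text{ and every }c\in L(\vec x).\tag{9}
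$$

Here $W(\vec x)$ is non-empty, since a weighting explains $\vec x$. The constant function $\infty$ is a stratification, and so is the pointwise minimum of any non-empty family of stratifications. There is therefore a least one, $f_S$.

If a ranking explains $S$, then the positions in that ranking form a stratification, so $f_S$ is finite. Conversely, if $f$ is a finite stratification of a datum, then any ranking in order of increasing $f$ explains that datum.

We claim that at most $k$ of the data determine $f_S$. For each $c$ with $f_S(c)>1$, some $\vec x_c$ with $c\in L(\vec x_c)$ gives equality in (9), since otherwise $f_S(c)$ could be lowered. Select one datum containing each $\vec x_c$, and let $f$ be any stratification of the selected data.

We show by induction on $j$ that $f_S(c)\ge j$ implies $f(c)\ge j$. This is clear for $j=1$. If $f_S(c)\ge j+1$, then $f_S\ge j$ throughout $W(\vec x_c)$. By induction $f\ge j$ there too, so (9) gives $f(c)\ge j+1$. Hence $f\ge f_S$, and deleting an unselected datum from $S$ leaves $f_S$ unchanged.

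Now draw $m+1$ data, and call one of them *critical* if the least stratification of the others is not a stratification of it. Only selected data can be critical. By symmetry, the last datum is critical with probability at most $k/(m+1)$.

Suppose that some ranking explains the first $m$ data, and rank the constraints according to their least stratification. If $g(P)\ge\varepsilon$, this ranking fails on the last datum with probability at least $\varepsilon$, and that datum is then critical. Therefore

$$
\varepsilon\cdot\Pr[\text{some ranking explains the first }m\text{ data}]\le\frac{k}{m+1}.
$$

For $m=\lfloor3k/\varepsilon\rfloor$, the test errs with probability less than $1/3$. □

The lower bound does not depend on repeated violations of one constraint. Replace each constraint $a$ by two constraints $a',a''$. Replace the trade-off $(a;b)$ by a datum whose loser violates $a'$ and $a''$ once each and whose winner violates one of $b',b''$, chosen at random. Equal weights still explain everything, and a gang rate of 0 stays 0. Any ranking orders the pairs by their higher members. If this order fails on $(a;b)$, the ranking fails on at least one of the two replacements. The gang rate is therefore at most halved, and the bound $\Omega(k/\varepsilon)$ holds for gangs of two constraints against one, for $\varepsilon\le1/5$.

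In Theorem 4.1, the analyst does not know in advance which tableaux are frequent and cannot choose which to see. With larger tableaux, both handicaps can be removed. A *lexicon* is a fixed list of tableaux, one per input, and a *language* assigns a winner to each input. To *elicit* an input is to ask for its winner.

**Theorem 4.2.** *For every $0<\gamma<1$ there is a $\kappa>0$ such that, for all sufficiently large $k$, there are a lexicon over $k$ constraints and two distributions on its languages with the following properties.*

1. *The lexicon has at most $k$ inputs. Its tableaux have polynomially many candidates, with degree depending on $\gamma$, and violation counts at most $k$.*
2. *Every language from the first distribution is generated by a ranking.*
3. *Every language from the second is generated by a weighting, and every ranking fails on at least a fraction $1-\gamma$ of its inputs.*
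4. *If a procedure knows the lexicon and adaptively elicits at most $\kappa k$ inputs, then its outputs under the two distributions are at distance at most $\gamma$.*

*Proof.* Choose $s$ with $1/(s+1)\le\gamma/2$, and let $d$ be given by Theorem 3.1 for $s$ and $\gamma/2$. Apply that theorem with $n=\lfloor k/(2+(s+1)d)\rfloor$ *core* constraints $c_1,\dots,c_n$. This gives sets $X_0,X_1$ of a common size $M\le dn$.

Add constraints $z_1,\dots,z_n$, and constraints $y_{ij}$ for $1\le i\le M$ and $0\le j\le s$. This makes at most $k$ in all. Input $i$ has two candidates, $(\vec t,+)$ and $(\vec t,-)$, for each $\vec t=(t_0,\dots,t_s)\in\{1,\dots,n\}^{s+1}$. Their violations are given in Fig. 2, and property 1 is immediate.

| input $i$ | $y_{ij}$ | $z_q$ | core constraints |
|---|---|---|---|
| $(\vec t,+)$ | $t_j$ | number of $j$ with $t_j<q$ | one violation of $c_{t_j}$ for each $j\ge1$ |
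| $(\vec t,-)$ | $t_j$ | number of $j$ with $t_j<q$ | $s+1$ violations of $c_{t_0}$ |

Figure 2: The candidates for input $i$. They violate no other constraints.

To draw a language from the distribution for $X_b$, rename the core constraints of $X_b$ at random and assign its members to the inputs by a uniformly random bijection. If input $i$ receives $(c_{u_0};c_{u_1},\dots,c_{u_s})$, its winner is $(\vec u,+)$.

Every such language is generated by a weighting. Give each core constraint weight 1, give $z_q$ weight $2(n-q)+2$, and give $y_{ij}$ weight $2(n-u_j)+1$, where $\vec u$ is the tuple for input $i$. Raising $t_j$ from $q-1$ to $q$ changes the weighted sum by $2(q-u_j)-1$. This is negative for $q\le u_j$ and positive for $q>u_j$, so the best tuple is $\vec u$. The sign $+$ is always cheaper than the sign $-$.

For $b=0$, the language is also generated by a ranking. Rank $z_1\gg\dots\gg z_n$. Place $y_{ij}$ below $z_{u_j}$, and above $z_{u_j+1}$ if that constraint exists. Put the core constraints at the bottom, in an order that explains the renamed $X_0$.

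Compare a tuple $\vec t\ne\vec u$ with $\vec u$ on the non-core constraints. The difference in violations is a sum of one vector for each $j$ with $t_j\ne u_j$. If $t_j>u_j$, the highest-ranked non-zero entry of this vector is a positive entry at $y_{ij}$. If $t_j<u_j$, it is a positive entry at $z_{t_j+1}$. The highest-ranked non-zero entry of the sum is then positive as well, so $\vec t$ is eliminated. The core constraints prefer $(\vec u,+)$ to $(\vec u,-)$, which proves property 2.

The candidates $(\vec u,+)$ and $(\vec u,-)$ differ only on the core constraints. A ranking that selects the former must therefore explain the corresponding trade-off. Since $g(X_1)\ge1-\gamma$, property 3 follows.

For property 4, put $m=\lfloor n/(4s(s+1))\rfloor$, which is at least $\kappa k$ for a suitable $\kappa>0$. We may assume that the procedure elicits exactly $m$ distinct inputs. Given the renaming and the earlier answers, each new input reveals a uniformly random unseen member of the renamed $X_b$, whichever input is chosen. For every setting of the procedure's random choices, the answers therefore have distribution $V_m(X_b)$. Theorem 3.1 completes the proof. □

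Finally, an analyst may want to know how much of a language OT misses. This costs more than learning the HG grammar itself.

**Theorem 4.3.** *For all sufficiently large $k$ and all $0<\varepsilon\le1/20$, estimating $g(P)$ to within $\varepsilon$, with probability at least $2/3$ for every source $P$ of binary data, takes $\Theta(k/\varepsilon^2)$ samples.*

*Proof of lower bound.* We use the second-moment method for mixtures (see Ingster and Suslina, 2003). Let $Q$ be uniform on all trade-offs $(a;b)$, so that $g(Q)=1/2$. Put $\theta=20\varepsilon$. For independent uniform $\sigma,\tau\in\{-1,1\}^k$, define

$$
F(a,b)=\frac{\sigma_a\tau_b-\tau_a\sigma_b}{2},\qquad Q_{\sigma\tau}(a;b)=\frac{1+\theta F(a,b)}{k(k-1)}.
$$

This is a probability distribution, because $F$ is antisymmetric and $|\theta F|\le1$.

Divide the constraints into four classes according to $(\sigma_a,\tau_a)$, in the cyclic order $(+,+),(-,+),(-,-),(+,-)$. Then $F$ is $1$ from each class to the next, $-1$ in the reverse direction, and $0$ otherwise. If the classes have sizes $n_1,\dots,n_4$, ranking them in this order explains a datum with probability

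$$
\frac12+\theta\,\frac{n_1n_2+n_2n_3+n_3n_4-n_4n_1}{k(k-1)}.
$$

The fraction multiplying $\theta$ tends to $1/8$ in probability. With probability $1-o(1)$, we therefore have $g(Q_{\sigma\tau})\le1/2-\theta/9<1/2-2\varepsilon$. A successful estimator thus requires distance at least $1/3-o(1)$ between a sample from $Q$ and a sample from a random $Q_{\sigma\tau}$.

Let $\Lambda$ be the likelihood ratio of the latter sample to the former, and let $F'$ be defined by an independent pair $\sigma',\tau'$. For samples of size $m$,

$$
\mathbb E_Q\Lambda^2=\mathbb E\Big(1+\frac{\theta^2}{k(k-1)}\sum_{a,b}F(a,b)F'(a,b)\Big)^m .
$$

The inner sum equals $\frac12[(\sigma\cdot\sigma')(\tau\cdot\tau')-(\sigma\cdot\tau')(\tau\cdot\sigma')]$, which is at most the average of the squares of these four dot products. Each dot product is distributed as a sum $Z$ of $k$ independent signs. By $1+x\le e^x$ and convexity,

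$$
\mathbb E_Q\Lambda^2\le\mathbb E\,e^{tZ^2/k},\qquad\text{where } t=\frac{m\theta^2}{k-1}.
$$

For a standard normal variable $G$ and $t<1/2$,

$$
\mathbb E\,e^{tZ^2/k}=\mathbb E\,e^{\sqrt{2t/k}\,GZ}\le\mathbb E\,e^{tG^2}=(1-2t)^{-1/2}.
$$

The distance between the samples is at most $\frac12(\mathbb E_Q\Lambda^2-1)^{1/2}$, and this is less than $0.18$ if $t\le1/10$. Hence $m>(k-1)/(4000\varepsilon^2)$. □

*Proof of upper bound.* For a class of events of VC dimension at most $k$, a sample of size $O(k/\varepsilon^2)$ brings all frequencies within $\varepsilon$ of their probabilities, with probability at least $2/3$ (Talagrand, 1994). By Riggle's (2009) bound, this applies to the error rates of all rankings. The smallest error rate on the sample is then within $\varepsilon$ of $g(P)$. □

## 5. Discussion

The VC dimension $k-1$ shows that linearly many data suffice to learn a ranking or a weighting. Our results show that, without further assumptions, linearly many are also needed to find out whether a ranking exists. In particular, the ordinary practice of looking for a ranking paradox is optimal up to a constant factor. For large $k$ and $\varepsilon\le0.49$, no statistic computed from the corpus can reduce its worst-case sample size by more than a factor of 27.

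These are worst-case statements about artificial constraint sets, and particular phonological systems may be much easier. The lower bounds also depend on the analyst being confined to the tableaux that the language supplies. An analyst who can construct arbitrary comparisons, as in an idealized nonce-word experiment, is in a different position.

**Proposition 5.1.** *Suppose that a speaker's grammar is either a ranking or a weighting, and that it explains all the data of a binary source $P$. There is a procedure that draws $\lceil5/\varepsilon\rceil$ data and, for each, asks the speaker about three constructed binary tableaux with violation counts at most 1. It always answers "ranked" if the grammar is a ranking, and it answers "ganged" with probability at least $2/3$ if $g(P)\ge\varepsilon$.*

*Proof.* For a sampled difference vector with sets $W$ and $L$, assign the members of $W$ independently and uniformly to three parts $W_1,W_2,W_3$. For each $j$, ask whether violating each member of $W_j$ once is strictly worse than violating each member of $(W\cup L)\setminus W_j$ once. Answer "ganged" if some datum receives three negative replies, and "ranked" otherwise. Under a ranking, the part containing the highest member of $W\cup L$ always receives a positive reply.

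Now suppose that the grammar is a weighting and $g(P)\ge\varepsilon$. With probability at least $\varepsilon$, a fixed ranking by decreasing weight fails on the datum. In that case some member of $L$ weighs at least $u_1$, where $u_1\ge\dots\ge u_q$ are the weights in $W$.

Fix $j$, and let $\xi_i$ be $1$ if the $i$-th member of $W$ is in $W_j$ and $-1$ otherwise. With $u_{q+1}=0$, a positive reply requires

$$
u_1<\sum_{i=1}^q\xi_iu_i=\sum_{i=1}^q(u_i-u_{i+1})(\xi_1+\dots+\xi_i).
$$

Some partial sum of the $\xi_i$ must therefore reach 2. A walk that steps up with probability $1/3$ and down with probability $2/3$ ever reaches 2 with probability $(1/2)^2$. So all three replies are negative with probability at least $1/4$. The procedure errs with probability at most $(1-\varepsilon/4)^{5/\varepsilon}<1/3$. □

The freedom to construct comparisons thus removes the dependence on the number of constraints, whereas the freedom to choose among existing inputs does not.

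We leave two questions open. The first is the exact constant in Theorem 4.1. The second is whether the linear bound of Theorem 4.2 holds for a known lexicon of binary tableaux. Bane et al. show that binary tableaux suffice for their notion of shattering, but our proof uses the additional candidates to conceal which constraints are in conflict.

## Appendix: Boolean representation

A *monotone decision list* examines Boolean variables in a fixed order and returns the label attached to the first one that equals 1, or a default label if none does. General decision lists may also examine negated variables. Every decision list is a half-space.

A distribution-free sample-based tester for a class $\mathcal H$ sees examples drawn from an unknown distribution and labeled by an unknown function. With probability at least $2/3$, it must accept if the function is in $\mathcal H$ and reject if every member of $\mathcal H$ has error at least $\varepsilon$.

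**Corollary A.1.** *Let $\mathcal H$ be any class of half-spaces on $\{0,1\}^n$ that includes the monotone decision lists, with $n$ sufficiently large. Testing $\mathcal H$ takes $\Omega(n/\varepsilon)$ samples for $\varepsilon\le1/5$. Estimating the least error of a member of $\mathcal H$ to within $\varepsilon$ takes $\Omega(n/\varepsilon^2)$ samples for $\varepsilon\le1/40$. Both bounds hold for examples with at most two non-zero coordinates.*

*Proof.* Put $k=\lfloor n/2\rfloor$, and use two variables $y_c,z_c$ for each constraint $c$. Translate a trade-off $(a;b)$ into one of two examples, with equal probability:

- $y_a=z_b=1$, with label 1;
- $y_b=z_b=1$, with label 0.

All other variables are 0. Translate the trivial datum into the zero vector with label 0. No point receives two labels, since $a\ne b$. We claim that a source $P$ on these data becomes a distribution on which the least error in $\mathcal H$ is exactly $g(P)/2$.

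A half-space that labels both examples for $(a;b)$ correctly must give $y_a$ a larger coefficient than $y_b$. Rank the constraints by these coefficients, breaking ties arbitrarily. For each trade-off on which this ranking fails, the half-space mislabels at least one of the two examples. Its error is therefore at least $g(P)/2$.

Conversely, go through the constraints $c$ in the order of a best ranking, listing first $z_c$ with label 0 and then $y_c$ with label 1. End with default label 0. This list errs only on the first example of each unexplained trade-off, so its error is $g(P)/2$.

The lower bounds now follow from the sources used in Theorems 4.1 and 4.3, with $2\varepsilon$ in place of $\varepsilon$. □
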